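# Extending greedy multiple feature selection to arbitrary distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Greedy algorithms for multiple feature selection are known to be complete when forward–backward selection succeeds on every embedded dataset. For the usual tests of one feature at a time, this assumption fails on problems as simple as XOR. We show that it can be removed. If samples are weighted by a random product of arbitrarily small perturbations, one per feature, then every distribution keeps its solutions and almost surely acquires the local composition property. We obtain a greedy algorithm that returns each solution exactly once, for any distribution and without an equivalence oracle. On distributions that already satisfy local composition, it explores the same search tree as the TMFBS algorithm. For discrete data we prove a quantitative composition inequality whose constants do not depend on the distribution, the number of features or the conditioning set. From it we derive finite-sample guarantees, together with a matching lower bound on the accuracy that weighted counts must have.

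**Keywords** Feature selection · Multiple solutions · Markov blanket · Composition property · Sample weighting

## 1 Introduction

When feature selection is used to understand a system, one optimal feature set is only part of the answer. Other sets may carry the same information about the outcome and suggest different mechanisms. An algorithm for this task should therefore guarantee that no solution is left out.

Two general algorithms have such a guarantee: TIE* (Statnikov et al. 2013) and TMFBS (Borboudakis and Tsamardinos 2021). Both assume that an underlying single-solution method stays correct whichever features are removed from the data, and that equivalence of solutions can be decided. For forward–backward selection, correctness follows from the *local composition property* (Peña et al. 2007; Statnikov et al. 2013). This property says that features which are uninformative one at a time are also uninformative together.

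That assumption excludes pure interactions. Let $X_1,X_2$ be independent uniform signs and let $X_3=T=X_1X_2$. The solutions are $\{X_3\}$ and $\{X_1,X_2\}$. Only $X_3$ is associated with $T$, so a forward search returns the first solution and gives no sign that another exists.

Existing remedies enlarge the search step. Margaritis (2009) and Lee et al. (2026) examine groups of features of bounded size. For $n$ features and groups of size $r$, a step takes on the order of $n^r$ tests, and larger interactions can still be missed. Backward elimination from the full feature set needs no composition, but it conditions on $n-1$ variables. In learning theory, reweighting and random perturbation have been used to expose the relevant variables of a Boolean function (Page and Ray 2003; Hellerstein et al. 2009; Kalai et al. 2009; Chandrasekaran and Klivans 2025). We build on this idea. The existing guarantees concern product distributions and Markov random fields with full support, where the solution is unique.

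Our contributions are as follows. In Sect. 3 we prove that almost every product weighting of any distribution satisfies local composition and has the same solutions. In Sect. 4 we use this to remove both hypotheses from the completeness theorem for TMFBS, while still testing one feature at a time given the selected ones. In Sect. 5 we prove a quantitative form of composition and replace exact tests by estimates. Interactions of order $r$ are then handled with $O(n\log n)$ tests per step and $O(n^{r-1}\log n)$ samples. If the population itself is randomly perturbed, $O(\log n)$ unweighted samples suffice. In both bounds the other parameters are held fixed.

## 2 Preliminaries

The target is $T$, the set of features is $\mathbf F$, and $n=|\mathbf F|\ge2$. Bold letters denote sets of features. All variables are real-valued, with categories coded as numbers. Their joint distribution $P$ is arbitrary: it need not have a density, and it may contain deterministic relations. An *embedded dataset* retains $T$ and a subset $\mathbf J\subseteq\mathbf F$.

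### 2.1 Conditional independence

For $\mathbf Z\subseteq\mathbf J$, we call $\mathbf Z$ **sufficient in** $\mathbf J$ if $T\perp\mathbf J\setminus\mathbf Z\mid\mathbf Z$. If $\mathbf J=\mathbf F$ we simply call it **sufficient**. Equivalently, for every bounded measurable $g$, the variable $E[g(T)\mid\mathbf J]$ is almost surely a function of $\mathbf Z$. For $\mathbf Z\subseteq\mathbf Z'\subseteq\mathbf J$, the tower property gives

$$\mathbf Z\text{ is sufficient in }\mathbf J\iff \mathbf Z\text{ is sufficient in }\mathbf Z'\text{ and }\mathbf Z'\text{ is sufficient in }\mathbf J.\tag{1}$$

**Definition 1** (*Local Composition*) A distribution satisfies local composition if, for all disjoint $\mathbf A,\mathbf Z\subseteq\mathbf F$, the statements $T\perp X\mid\mathbf Z$ for $X\in\mathbf A$ together imply $T\perp\mathbf A\mid\mathbf Z$.

Until Sect. 5, tests are answered exactly, as in the analyses of TIE* and TMFBS.

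### 2.2 The multiple feature selection problem

**Definition 2** (*Solution*) A solution is a sufficient set with no sufficient proper subset. The multiple feature selection problem is to list all solutions.

By (1), a sufficient set $\mathbf S$ is a solution exactly when $T\not\perp X\mid\mathbf S\setminus\{X\}$ for all $X\in\mathbf S$. Also by (1), a set is sufficient exactly when it is information equivalent to a reference solution, meaning that both sets are sufficient in their union. If only solutions of minimum cardinality are wanted, they can be read off the list.

### 2.3 The TMFBS algorithm

A state of TMFBS consists of the available features $\mathbf J$ and the selected features $\mathbf Z\subseteq\mathbf J$. The algorithm computes a list of candidates $C_1,\dots,C_c$. Its $i$-th branch selects $C_i$ and excludes $C_1,\dots,C_{i-1}$. When the list is empty, it runs a backward phase and checks equivalence with the reference solution. In the standard forward–backward instantiation (FBS), the candidates are the features $X$ with $T\not\perp X\mid\mathbf Z$.

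Theorem 1 of Borboudakis and Tsamardinos (2021) states that TMFBS returns precisely the solutions, under two hypotheses. The first, their Assumption 1, is that the single-solution algorithm is correct on every dataset, embedded ones included. The second is access to an equivalence oracle.

## 3 Random weights and the composition property

### 3.1 Product weights

For each feature $X$ we fix a bounded encoding $\varphi_X$. If $X$ has finitely many values, $\varphi_X(X)$ is the vector of their indicators. Otherwise $\varphi_X(X)=\arctan X$. In both cases $X$ can be recovered measurably from its encoding.

**Definition 3** (*Product Weight*) For a parameter $\theta=(\theta_X)_{X\in\mathbf F}\in\mathbb R^d$, let
$$w_\theta=\prod_{X\in\mathbf F}\exp\langle\theta_X,\varphi_X(X)\rangle ,$$
and let $P_\theta$ have density $w_\theta/E[w_\theta]$ with respect to $P$.

A test in $P_\theta$ is a test on the original data in which each row has weight $w_\theta$. Taking $\theta$ small makes all weights as close to 1 as desired.

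As an example, let $T$ be the product of independent uniform signs $X_1,\dots,X_r$, with $r\ge2$. Under product weights the features stay independent and acquire means $\mu_i$. Then
$$\operatorname{Cov}(T,X_1)=(1-\mu_1^2)\,\mu_2\cdots\mu_r,\tag{2}$$
which is nonzero for almost all weights.

**Lemma 1** *For every $\theta$, the distributions $P$ and $P_\theta$ have the same sufficient sets and the same solutions.*

*Proof* The weight is a positive function of $\mathbf F$. The two distributions therefore have the same null sets and the same conditional expectations $E[g(T)\mid\mathbf F]$. Sufficiency depends only on these. □

### 3.2 Composition holds for almost all weights

**Definition 4** (*Persistent Independence*) An independence is persistent if it holds in $P_\theta$ for every $\theta\in\mathbb R^d$.

A persistent independence holds in $P$, since $P=P_0$. For a set $\mathbf Z$, let $E^z$ denote expectation under a fixed regular conditional distribution of $P$ given $\mathbf Z=z$. Then $E^z_\theta[Y]=E^z[Yw_\theta]/E^z[w_\theta]$ is the corresponding conditional expectation in $P_\theta$.

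**Lemma 2** *If $T\perp X\mid\mathbf Z$ is not persistent, the set of $\theta$ for which it holds in $P_\theta$ has Lebesgue measure zero.*

*Proof* The independence holds in $P_\theta$ if and only if
$$\int h(z)\Big(E^z[g(T)f(X)w_\theta]\,E^z[w_\theta]-E^z[g(T)w_\theta]\,E^z[f(X)w_\theta]\Big)\,dP(z)=0$$
for all bounded measurable $f,g,h$. Since the encodings are bounded, each such integral extends to an entire function of $\theta$. If the independence is not persistent, one of these functions is not identically zero on $\mathbb R^d$. The zero set of a nonzero real-analytic function has measure zero. □

The next proof uses the fact that the conditional covariances of the target with single features form the gradient of the weighted conditional mean of the target.

**Theorem 1** *Let $P$ be any distribution. For almost every $\theta$, the following holds for all disjoint $\mathbf A,\mathbf Z\subseteq\mathbf F$. If $T\perp X\mid\mathbf Z$ in $P_\theta$ for every $X\in\mathbf A$, then $T\perp\mathbf A\mid\mathbf Z$ is persistent. In particular, $P_\theta$ satisfies local composition.*

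*Proof* Take $\theta$ outside the finitely many null sets of Lemma 2. Then each of the assumed independencies $T\perp X\mid\mathbf Z$ is persistent.

Fix a bounded measurable $g$ and put $m_z(\eta)=E^z_\eta[g(T)]$. Differentiating under the integral gives
$$\nabla_{\eta_X}m_z(\eta)=\operatorname{Cov}^z_\eta\big(g(T),\varphi_X(X)\big).$$
For $X\in\mathbf A$ and any fixed $\eta$, this vanishes for almost all $z$. Applying this to rational $\eta$ and using continuity, we get one null set of $z$ outside which it vanishes for all $\eta$ and all $X\in\mathbf A$. For such $z$, the function $m_z$ does not depend on the coordinates of $\eta$ belonging to $\mathbf A$.

Fix $\eta$, and let $s$ be supported on those coordinates. Write $\varphi_{\mathbf A}$ for the joint encoding of $\mathbf A$. The identity $m_z(\eta+s)=m_z(\eta)$ reads
$$E^z_\eta\Big[\big(g(T)-m_z(\eta)\big)\exp\langle s,\varphi_{\mathbf A}\rangle\Big]=0.$$
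By the Stone–Weierstrass theorem, linear combinations of the functions $\exp\langle s,\cdot\rangle$ are dense in the continuous functions on a compact set containing the range of $\varphi_{\mathbf A}$. Hence the finite signed measure
$$U\mapsto E^z_\eta\big[(g(T)-m_z(\eta))\,1\{\varphi_{\mathbf A}\in U\}\big]$$
is zero. As $\varphi_{\mathbf A}$ determines $\mathbf A$, it follows that $E_\eta[g(T)\mid\mathbf A,\mathbf Z]=m_{\mathbf Z}(\eta)$ almost surely. Since $g$ and $\eta$ were arbitrary, $T\perp\mathbf A\mid\mathbf Z$ is persistent. □

Together with Lemma 1, this gives a preprocessing step for existing methods.

**Corollary 1** *Suppose an algorithm returns all solutions whenever local composition holds. Draw $\theta$ from any distribution with a density. For every $P$, the algorithm run on $P_\theta$ almost surely returns all solutions of $P$.*

This applies to TMFBS and TIE* instantiated with FBS.

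### 3.3 Which independencies persist

For discrete data we can say exactly which features remain outside the candidate list after weighting.

**Proposition 1** *Suppose all variables have finitely many values. Then $T\perp X\mid\mathbf Z$ is persistent if and only if the following holds for every $z$ of positive probability. The variables outside $\mathbf Z$ split into two groups that are independent given $\mathbf Z=z$, with $T$ in one group and $X$ in the other.*

*Proof* Product weights preserve such a split, which proves one direction.

For the other, fix $z$ and consider the polynomial
$$\Phi=\sum_y P(y\mid z)\prod_V u_{V,y_V},$$
where $V$ ranges over $T$ and the features outside $\mathbf Z$. Write it as $\Phi(u_T,u_X)$, suppressing the other arguments. Persistence gives
$$\Phi(u_T,u_X)\,\Phi(\mathbf 1,\mathbf 1)=\Phi(u_T,\mathbf 1)\,\Phi(\mathbf 1,u_X)$$
for all positive arguments, and hence as a polynomial identity.

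The polynomial $\Phi$ is homogeneous of degree one in each vector $u_V$. Its factors are also homogeneous in each $u_V$, so each $u_V$ occurs in exactly one irreducible factor. An irreducible factor involving both $u_T$ and $u_X$ would divide one of the two nonzero polynomials on the right. This is impossible, since each of them omits one of the two vectors. So $\Phi$ is a product of two polynomials in disjoint groups of vectors, separating $u_T$ from $u_X$. Comparing coefficients gives the split. □

## 4 Extending TMFBS to arbitrary distributions

Corollary 1 has a cost. Weighting destroys all independencies that are not persistent, so it may enlarge the search even when FBS was already correct. We now avoid this, and also dispense with the equivalence oracle.

### 4.1 A strategy for finding hidden candidates

We first collect the ordinary candidates. We then set them aside and weight only the remaining dataset. For $\mathbf K\subseteq\mathbf F$, let $P^{\mathbf K}_\theta$ be the marginal of $P$ on $T$ and $\mathbf K$, weighted by the factors of $w_\theta$ that belong to $\mathbf K$.

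**Algorithm 1** Candidates$(\mathbf J,\mathbf Z)$

1. $\mathbf C'\leftarrow\{X\in\mathbf J\setminus\mathbf Z: T\not\perp X\mid\mathbf Z\text{ in }P\}$, ordered as in FBS.
2. $\mathbf K\leftarrow\mathbf J\setminus\mathbf C'$.
3. $\mathbf C''\leftarrow\{X\in\mathbf K\setminus\mathbf Z: T\not\perp X\mid\mathbf Z\text{ in }P^{\mathbf K}_\theta\}$, in any order.
4. Return $\mathbf C'$ followed by $\mathbf C''$.

The parameter $\theta$ is drawn once, from any distribution with a density. In the example of Sect. 1, the first call gives $\mathbf C'=\{X_3\}$ and, by (2), $\mathbf C''=\{X_1,X_2\}$.

**Lemma 3** *Almost surely, for all $\mathbf Z\subseteq\mathbf J\subseteq\mathbf F$, the list $\mathbf C$ returned by Algorithm 1 has two properties:*

*(a) $\mathbf Z$ is sufficient in $\mathbf J\setminus\mathbf C$;*

*(b) $\mathbf C$ is empty if and only if $\mathbf Z$ is sufficient in $\mathbf J$.*

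*Proof* Almost surely, Theorem 1 holds for all of the finitely many embedded datasets at once. Every feature of $\mathbf A=\mathbf J\setminus(\mathbf Z\cup\mathbf C)$ is independent of $T$ given $\mathbf Z$ in $P_\theta^{\mathbf K}$. Theorem 1 gives $T\perp\mathbf A\mid\mathbf Z$ in $P$. This proves (a) and the forward implication of (b).

Conversely, if $\mathbf Z$ is sufficient in $\mathbf J$, then $\mathbf C'$ is empty and $\mathbf K=\mathbf J$. By Lemma 1, $\mathbf Z$ is still sufficient in $\mathbf J$ after weighting, so $\mathbf C''$ is empty. □

### 4.2 The WMFBS algorithm

**Weighted Multiple Forward–Backward Selection** (WMFBS) uses these candidates with the branching rule of Borboudakis and Tsamardinos (2021). Its backward phase only checks minimality. The initial call is WMFBS$(\mathbf F,\emptyset)$.

**Algorithm 2** WMFBS$(\mathbf J,\mathbf Z)$

1. $(C_1,\dots,C_c)\leftarrow$ Candidates$(\mathbf J,\mathbf Z)$.
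2. If $c=0$, output $\mathbf Z$ provided that Candidates$(\mathbf F,\mathbf Z)$ is empty and $T\not\perp X\mid\mathbf Z\setminus\{X\}$ in $P$ for every $X\in\mathbf Z$.
3. For $i=1,\dots,c$, call WMFBS$(\mathbf J\setminus\{C_1,\dots,C_{i-1}\},\ \mathbf Z\cup\{C_i\})$.

#### 4.2.1 Theoretical properties of WMFBS

We can now state the main result.

**Theorem 2** *For every distribution $P$, the following hold with probability one.*

*(a) WMFBS outputs every solution exactly once and outputs nothing else.*

*(b) If the recursion is cut off at depth $k$, it outputs exactly the solutions with at most $k$ features. Every test then compares $T$ with one feature, given at most $k$ others.*

*(c) If $P$ satisfies local composition, WMFBS has the same search tree as TMFBS instantiated with FBS, before pruning.*

*Proof* Assume the event of Lemma 3. Each recursive call adds a feature to $\mathbf Z$, so the algorithm terminates. Any output is sufficient by Lemma 3(b) and minimal by the last check in step 2.

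Fix a solution $\mathbf S$, and call a state *compatible* if $\mathbf Z\subseteq\mathbf S\subseteq\mathbf J$. The root is compatible. Along a branch $\mathbf Z$ grows and $\mathbf J$ shrinks, so an incompatible state has no compatible descendant.

Consider a compatible state with $\mathbf Z\ne\mathbf S$. Its candidate list must meet $\mathbf S$. Otherwise Lemma 3(a) and (1) would make $\mathbf Z$ sufficient in $\mathbf S$, and hence sufficient, contradicting the minimality of $\mathbf S$. Let $C_i$ be the first candidate in $\mathbf S$. The $i$-th child is compatible. Earlier children select a feature outside $\mathbf S$, and later children exclude $C_i$, so no other child is compatible.

The compatible states thus form one path, which ends at depth $|\mathbf S|$ with $\mathbf Z=\mathbf S$. There both candidate lists are empty by Lemma 3(b), and $\mathbf S$ is output. Any state with $\mathbf Z=\mathbf S$ is compatible, so this happens only once. This proves (a). It also proves (b), since every conditioning set is a subset of the current $\mathbf Z$.

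For (c), local composition makes $\mathbf Z$ sufficient in the set $\mathbf K$ of Algorithm 1. By Lemma 1, $\mathbf C''$ is then empty in every call, so the candidates are those of FBS. □

#### 4.2.2 Computational complexity

A state costs at most $2n$ tests, and a leaf costs at most $2n$ more. These bounds do not depend on the order of the interactions, which need not be known. By Theorem 2(c), the search tree differs from that of TMFBS only on distributions that violate local composition. The tree can be exponentially large, as can the number of solutions.

### 4.3 Relation to unweighted methods

No method based on unweighted tests of a bounded number of variables can satisfy Theorem 2(a). Let the features be independent uniform signs, and let $T$ be either a further independent sign or the product of all $n$ features. The solutions are $\emptyset$ and $\mathbf F$, respectively. Yet every proper subset of the $n+1$ variables has the same distribution in the two cases.

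A weighted test escapes this obstacle because the other features enter through the row weights. It is therefore a stronger primitive than an unweighted test on the same variables, although it is computed from the same data. The dependence it detects can also be small, as (2) shows. The next section quantifies this.

## 5 Multiple solutions from finite samples

From now on every variable has at most $q\ge2$ values, and $0<\delta\le1/2$. Constants hidden in $O(\cdot)$ in the statements are absolute.

### 5.1 Measuring dependence

For a nonnegative measure $\nu$, define
$$\Delta_\nu(\mathbf A\mid\mathbf Z)=\sum_{t,a,z}\Big|\nu(t,a,z)-\frac{\nu(t,z)\,\nu(a,z)}{\nu(z)}\Big|,\qquad B_\nu(\mathbf Z)=\sum_{t,z}\frac{\nu(t,z)^2}{\nu(z)},$$
omitting terms with $\nu(z)=0$. Both scale linearly with $\nu$. For a probability measure,
$$\Delta_\nu(\mathbf A\mid\mathbf Z)=E_\nu\|\nu(T\mid\mathbf A,\mathbf Z)-\nu(T\mid\mathbf Z)\|_1,$$
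$$B_\nu(\mathbf F)-B_\nu(\mathbf Z)=E_\nu\|\nu(T\mid\mathbf F)-\nu(T\mid\mathbf Z)\|_2^2 .$$
The first quantity vanishes exactly under conditional independence. The second is the Brier loss incurred by using $\mathbf Z$ in place of $\mathbf F$.

With respect to the $\ell_1$ distance between the relevant contingency tables, $\Delta$ is 4-Lipschitz and $B$ is 1-Lipschitz. Indeed, differentiate the table inside the absolute values with respect to $\nu(t,a,z)$. The result is $(e_t-\nu(T\mid z))\otimes(e_a-\nu(\mathbf A\mid z))$, where $e_t,e_a$ are unit vectors, and its $\ell_1$ norm is at most 4. The derivative of $B$ is $2\nu(t\mid z)-\sum_{t'}\nu(t'\mid z)^2\in[-1,1]$. Both bounds extend to $\nu(z)=0$ by continuity.

### 5.2 A quantitative composition property

For $0<\varepsilon\le1/2$, a **random $\varepsilon$-weight** is $w(x)=\prod_{X\in\mathbf F}u_{X,x_X}$. Here the factors $u_{X,v}$, one for each feature and value, are independent and uniform on $[1-\varepsilon,1+\varepsilon]$. We write $wP$ for the weighted measure and $P_w$ for its normalization.

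We need an elementary anti-concentration bound. More general inequalities of this kind are given by Carbery and Wright (2001).

**Lemma 4** *Let $G\ne0$ be a polynomial of degree at most two in each of $p$ variables, and let $u$ be uniform on a box. Then, for $\alpha>0$ and with the maximum taken over the box,*
$$\Pr\big(|G(u)|<\alpha\max|G|\big)\le4^p\alpha^{1/4}.$$

*Proof* Rescale the box to $[-1,1]^p$. First let $p=1$ and fix $u^*\in[-1,1]$. For a complex root $\zeta$, let $\zeta'$ be the nearest point of $[-1,1]$. Since $|u-\zeta|\ge|u-\zeta'|$,
$$\frac{|u^*-\zeta|}{|u-\zeta|}\le1+\frac2{|u-\zeta'|}\le\frac4{|u-\zeta'|}.$$
Moreover, $E(4/|u-\zeta'|)^{1/2}=2(\sqrt{1+\zeta'}+\sqrt{1-\zeta'})\le4$. There are at most two roots, so Cauchy–Schwarz gives $E|G(u)|^{-1/4}\le4|G(u^*)|^{-1/4}$. This is trivial when $G(u^*)=0$.

For general $p$, let $u^*$ maximize $|G|$ and apply the bound to one coordinate at a time. This gives $E|G(u)|^{-1/4}\le4^p|G(u^*)|^{-1/4}$, and Markov's inequality finishes the proof. □

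**Theorem 3** *Let $P$ be any distribution, let $\mathbf A,\mathbf Z$ be disjoint with $|\mathbf A|=r\ge1$, and let $w$ be a random $\varepsilon$-weight. With probability at least $1-\delta$,*
$$\max_{X\in\mathbf A}\Delta_{P_w}(X\mid\mathbf Z)\ \ge\ 2^{-20qr}\,\delta^4\,\varepsilon^{r-1}\,\Delta_{P_w}(\mathbf A\mid\mathbf Z).$$

*Proof* Fix all factors outside $\mathbf A$. Let $u$ collect the $p\le qr$ factors belonging to $\mathbf A$. Write $Q_u$ for the resulting distribution $P_w$, and $Q$ for its value at $u=\mathbf 1$. The weight $w_u(a)=\prod_{X\in\mathbf A}u_{X,a_X}$ lies in $[2^{-r},2^r]$, so
$$4^{-r}Q\le Q_u\le4^rQ.\tag{3}$$

Fix $t$ and $z$ with $Q(z)>0$, and put
$$c_a=Q(t,a\mid z)-Q(t\mid z)Q(a\mid z),\qquad d_{t,z}=\sum_a|c_a|,$$
$$H(u)=\sum_ac_aw_u(a),\qquad D(u)=\sum_aQ(a\mid z)w_u(a).$$
Then $D\in[2^{-r},2^r]$ on the box, $H(\mathbf 1)=0$, and
$$f(u):=Q_u(t\mid z)=Q(t\mid z)+H(u)/D(u).$$
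For a coordinate $j=(X,v)$, differentiation gives
$$u_j\,\partial_jf(u)=Q_u(t,X=v\mid z)-Q_u(t\mid z)\,Q_u(X=v\mid z).\tag{4}$$

*Step 1: some derivative is large somewhere.* The polynomial $H$ is linear in each vector $u_X$, and $c_a$ is its value at the unit vectors $e_{a_X}$. Write each unit vector as $e=((\mathbf 1+\varepsilon e)-\mathbf 1)/\varepsilon$ and expand. This gives $|c_a|\le(2/\varepsilon)^r\max|H|$, and so $\max|H|\ge(\varepsilon/2q)^rd_{t,z}$.

Consequently $|f(u^*)-f(\mathbf 1)|\ge(\varepsilon/4q)^rd_{t,z}$ at some point $u^*$ of the box. Since $\|u^*-\mathbf 1\|_1\le p\varepsilon$, the mean value theorem gives a coordinate $j$ with
$$\max|\partial_jf|\ge\frac{\varepsilon^{r-1}d_{t,z}}{p\,(4q)^r}.$$

*Step 2: that derivative is usually large.* The polynomial $G=D^2\partial_jf=D\,\partial_jH-H\,\partial_jD$ has degree at most two in each variable. Apply Lemma 4 with $\alpha=(\delta/(2\cdot4^p))^4$, and use $4^{-r}\le D^2\le4^r$ and $u_j\ge1/2$. With probability at least $1-\delta/2$,
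$$|u_j\,\partial_jf(u)|\ge\beta\,d_{t,z},\qquad\text{where }\beta=\frac{\alpha\,\varepsilon^{r-1}}{2p\,(64q)^r}.\tag{5}$$
If $d_{t,z}=0$, then (5) holds trivially.

*Step 3: summing over cells.* We have $\Delta_Q(\mathbf A\mid\mathbf Z)=\sum_{t,z}Q(z)d_{t,z}$. By Markov's inequality, with probability at least $1-\delta$ the pairs $(t,z)$ satisfying (5) carry at least half of this sum. On that event, (3) and (4) give
$$\sum_{X\in\mathbf A}\Delta_{Q_u}(X\mid\mathbf Z)\ge\tfrac12\,4^{-r}\beta\,\Delta_Q(\mathbf A\mid\mathbf Z).$$

Finally, $Q_u(T\mid\mathbf A,\mathbf Z)=Q(T\mid\mathbf A,\mathbf Z)$. The triangle inequality, Jensen's inequality and (3) therefore give
$$\Delta_{Q_u}(\mathbf A\mid\mathbf Z)\le2E_{Q_u}\|Q(T\mid\mathbf A,\mathbf Z)-Q(T\mid\mathbf Z)\|_1\le2\cdot4^r\Delta_Q(\mathbf A\mid\mathbf Z).$$
The claimed inequality thus holds with the factor
$$\frac{\beta}{4r\,16^r}=\frac{\delta^4\varepsilon^{r-1}}{128\,p\,r\,256^p\,(1024q)^r}.$$
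Since $p\le qr$ and $q\ge2$, the denominator is at most $2^{20qr}$. □

By (2), the exponent $r-1$ cannot be lowered. No lower bound on cell probabilities is used. This matters here, because a strictly positive distribution has only one solution.

### 5.3 A sample version of the search

Fix a size $k$, and assume that some solution has at most $k$ features. We call such solutions *small*.

**Definition 5** (*Gap*) A distribution $P$ has gap $\gamma\in(0,1]$ if $B_P(\mathbf F)-B_P(\mathbf Z)\ge\gamma$ for every insufficient $\mathbf Z$ with $|\mathbf Z|\le k$.

Every distribution has some positive gap. If $\mathbf Z$ is a proper subset of a small solution $\mathbf S$, then $P(T\mid\mathbf S)=P(T\mid\mathbf F)$. Since $|x|\ge x^2$ on $[-1,1]$, this gives
$$\Delta_P(\mathbf S\setminus\mathbf Z\mid\mathbf Z)\ge\gamma.\tag{6}$$

**Definition 6** (*Interaction Order*) A distribution with gap $\gamma$ has interaction order at most $r$ if the following holds. For every small solution $\mathbf S$ and every $\mathbf Z\subsetneq\mathbf S$, some $\mathbf A\subseteq\mathbf S\setminus\mathbf Z$ with $|\mathbf A|\le r$ satisfies $\Delta_P(\mathbf A\mid\mathbf Z)\ge\gamma$.

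By (6), one can always take $r=k$.

The **sample search** uses estimated candidate sets $\hat{\mathbf C}(\mathbf Z)\subseteq\mathbf F\setminus\mathbf Z$, specified below. It branches as in Algorithm 2 on the list $\hat{\mathbf C}(\mathbf Z)\cap\mathbf J$, down to depth $k$. For each visited set it computes the unweighted empirical score $\hat B$. It keeps the sets whose score is within $\gamma/2$ of the largest, and returns the inclusion-minimal ones among them.

**Lemma 5** *Suppose $\hat{\mathbf C}(\mathbf Z)$ meets $\mathbf S$ whenever $\mathbf Z$ is a proper subset of a small solution $\mathbf S$. Suppose also that $|\hat B(\mathbf Z)-B_P(\mathbf Z)|<\gamma/4$ whenever $|\mathbf Z|\le k$. Then the sample search returns exactly the small solutions.*

*Proof* The argument with compatible states in Theorem 2 shows that every small solution is visited. The largest score is therefore within $\gamma/4$ of $B_P(\mathbf F)$. By the gap condition, the sets kept are exactly the visited sufficient sets. Each contains a small solution, which is also kept. □

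There are at most $(n+1)^kq^{k+1}$ table cells to estimate. By Hoeffding's inequality and the Lipschitz bound, the condition on $\hat B$ holds with probability $1-\delta/2$ given $2^{O(qk)}\gamma^{-2}\log(n/\delta)$ samples.

### 5.4 Weighting a sample from an arbitrary distribution

**Theorem 4** *Let $P$ have gap $\gamma$ and interaction order at most $r$, where $1\le r\le k$. Given these parameters and*
$$m=2^{O(qk)}\,\gamma^{-2r}\,n^{r-1}\log(n/\delta)$$
*independent samples from $P$, the sample search can be run with $O(kr^2n\log(n/\delta))$ weighted single-feature tests per state. With probability at least $1-\delta$, it returns exactly the small solutions, and it never selects $X$ at $\mathbf Z$ when $T\perp X\mid\mathbf Z$ is persistent.*

*Proof* Set
$$\varepsilon=\frac{\gamma}{16\sqrt n},\qquad\tau=2^{-20qr-14}\varepsilon^{r-1}\gamma,$$
$$b=\Big\lceil\frac{2^{11}r^2q^{k+1}}{\tau^2}\Big\rceil,\qquad R=\Big\lceil32r^2\ln\frac{2(n+1)^k}{\delta}\Big\rceil.$$
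Use $R$ disjoint batches of $b$ samples, each with an independent random $\varepsilon$-weight $w$. Within a batch, let $\hat\nu$ give mass $w(x)/b$ to each row with features $x$. The batch *flags* $(X,\mathbf Z)$ if $\Delta_{\hat\nu}(X\mid\mathbf Z)\ge\tau$. Put $X$ in $\hat{\mathbf C}(\mathbf Z)$ if at least a fraction $1/(4r)$ of the batches flag the pair.

Consider one batch. Independence of the factors gives
$$E_wE_P(w-1)^2=(1+\varepsilon^2/3)^n-1\le n\varepsilon^2=\gamma^2/256,\tag{7}$$
and $E_wE_Pw^2\le2$. For $|\mathbf Z|<k$, the table of $(T,X,\mathbf Z)$ has at most $q^{k+1}$ cells. Given $w$, the entries of $\hat\nu$ are unbiased for those of $wP$, and their variances sum to at most $E_Pw^2/b$. The expected $\ell_1$ error is thus at most $\sqrt{2q^{k+1}/b}$. The Lipschitz bound and Markov's inequality give
$$\Pr\big(|\Delta_{\hat\nu}(X\mid\mathbf Z)-\Delta_{wP}(X\mid\mathbf Z)|\ge\tau\big)\le\frac1{8r}.\tag{8}$$
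So a persistent independence is flagged with probability at most $1/(8r)$.

Now let $\mathbf Z\subsetneq\mathbf S$ for a small solution $\mathbf S$, and take $\mathbf A$ from Definition 6. By (7), with probability at least $3/4$ we have $E_P(w-1)^2\le\gamma^2/64$. In that case $\|wP-P\|_1\le\gamma/8$, and hence $\Delta_{wP}(\mathbf A\mid\mathbf Z)\ge\gamma/2$.

By scaling, Theorem 3 also holds for $wP$. Apply it with failure probability $1/8$. When both events occur, some $X\in\mathbf A$ has $\Delta_{wP}(X\mid\mathbf Z)\ge2\tau$. Applying (8) to each feature of $\mathbf A$, the batch flags one of them with probability at least $1-\frac14-\frac18-\frac18=\frac12$. So some fixed $X\in\mathbf A$ is flagged with probability at least $1/(2r)$.

By Hoeffding's inequality, a pair whose flagging probability is at most $1/(8r)$ or at least $1/(2r)$ is misjudged with probability at most $\exp(-R/(32r^2))$. There are at most $(n+1)^k$ pairs, so all such pairs are judged correctly with probability at least $1-\delta/2$. Lemma 5 completes the proof, and $Rb$ is within the stated bound. □

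In particular, suppose $\mathbf F\setminus\mathbf K$ is independent of $(T,\mathbf K)$. Then the search visits only subsets of $\mathbf K$, however the other features depend on each other.

The factor $n^{r-1}$ is needed by methods that use nearly linearly many weighted counts. To make this precise, let a *query of tolerance $\rho$* specify a value $t$ and any real function $w$ of the features. It receives $E[w\,1\{T=t\}]$ up to an arbitrary error of at most $\rho\|w\|_2$. Every weighted cell count has this form, and $m$ samples correspond to a tolerance of order $m^{-1/2}$. The following is the classical statistical query argument for parities (Kearns 1998; Blum et al. 1994).

**Proposition 2** *Let the features be independent uniform signs, and let $T$ be the product of an unknown set $\mathbf S$ of $r$ features. Any adaptive algorithm that identifies $\mathbf S$ with probability at least $2/3$ from $K$ queries of tolerance $\rho$ satisfies $K/(4\rho^2)+1\ge\frac23\binom nr$.*

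*Proof* The true answer is $(Ew+t\,\hat w(\mathbf S))/2$, where $\hat w(\mathbf S)$ is a Fourier coefficient of $w$. Answer $Ew/2$ whenever this is allowed. By Parseval's identity, each query disallows this answer for at most $1/(4\rho^2)$ sets $\mathbf S$.

Fix the algorithm's randomness and follow these default answers. The algorithm behaves identically on all but $K/(4\rho^2)$ sets, so it is correct on at most $K/(4\rho^2)+1$ sets. Averaging over its randomness proves the claim. □

For fixed $r=k$, these instances have gap $1/2$, and the sample search uses $O(n\log n)$ weighted counts in total. Any algorithm with $n^{1+o(1)}$ queries needs $\rho^{-2}\ge n^{r-1-o(1)}$. The exponent in Theorem 4 is therefore optimal in this model.

### 5.5 Randomly perturbed populations

Theorem 4 uses very small perturbations in order to keep the variance of the weights bounded. This restriction disappears if the population itself is perturbed, as in smoothed analysis. Ordinary unweighted tests then suffice.

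**Theorem 5** *Let $P$ be any distribution with at least one and at most $N$ small solutions, and let $w$ be a random $\varepsilon$-weight. With probability at least $1-\delta$ over $w$, the following holds for every gap $\gamma$ of $P_w$. Put*
$$\tau=2^{-20qk-1}\Big(\frac{\delta}{2^kN}\Big)^4\varepsilon^{k-1}\gamma .$$
*Given $2^{O(qk)}\tau^{-2}\log(n/\delta)$ independent samples from $P_w$, let $\hat{\mathbf C}(\mathbf Z)$ contain the features whose empirical $\Delta(X\mid\mathbf Z)$ is at least $\tau$. Then, with probability at least $1-\delta$:*

*(a) the sample search returns exactly the small solutions of $P$;*

*(b) it visits at most $(1+4q^2\lambda/\tau^2)^k$ states. Here $\lambda$ bounds the eigenvalues of the covariance matrix of the feature indicators in $P_w$, conditional on any values of fewer than $k$ features.*

*Proof* By Lemma 1, the solutions do not depend on $w$. There are at most $2^kN$ pairs $\mathbf Z\subsetneq\mathbf S$ with $\mathbf S$ a small solution. Apply Theorem 3 to each, with $\mathbf A=\mathbf S\setminus\mathbf Z$ and failure probability $\delta/(2^kN)$. By (6), each pair then has some $X\in\mathbf S\setminus\mathbf Z$ with $\Delta_{P_w}(X\mid\mathbf Z)\ge2\tau$.

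By Hoeffding's inequality and the Lipschitz bound, with probability at least $1-\delta/2$ all values $\Delta_{P_w}(X\mid\mathbf Z)$ with $|\mathbf Z|<k$ are estimated to within $\tau/2$. Lemma 5, applied to $P_w$, gives (a).

For (b), let $Y$ be the vector of all feature indicators, and let $c=\operatorname{Cov}(1\{T=t\},Y\mid z)$. Applying Cauchy–Schwarz to $\|c\|_2^2=\operatorname{Cov}(1\{T=t\},\langle c,Y\rangle\mid z)$ gives $\|c\|_2^2\le\lambda\operatorname{Var}(1\{T=t\}\mid z)$. These variances sum over $t$ to at most 1.

Each $\Delta_{P_w}(X\mid\mathbf Z)$ is the average over $z$ of a sum of at most $q^2$ absolute covariances. Hence $\sum_X\Delta_{P_w}(X\mid\mathbf Z)^2\le q^2\lambda$. Every candidate has $\Delta_{P_w}(X\mid\mathbf Z)\ge\tau/2$, so each state has at most $4q^2\lambda/\tau^2$ children. □

With the other parameters, including $\lambda$, held fixed, all small solutions are found from $O(\log n)$ samples using $O(n\log n)$ arithmetic operations.

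### 5.6 Related methods

Weighting samples to help a greedy learner is known as *skewing* and is due to Page and Ray (2003). Hellerstein et al. (2009) analyzed it for Boolean functions under product distributions. Kalai et al. (2009) studied learning under randomly perturbed product distributions. Chandrasekaran and Klivans (2025) extended that approach to juntas under Markov random fields with a perturbed external field, which is a product weight in our terms. The last two works give polynomial-time learners for their classes. Theorems 1 and 3 hold for all distributions, including the degenerate ones that have multiple solutions, but they do not bound the total running time in general.

The use of analyticity and exponential weights in Sect. 3.2 follows the consistent moment test of Bierens (1990). Proposition 1 adapts a known criterion for variable-disjoint factors of multilinear polynomials (Shpilka and Volkovich 2010). Definition 6 is analogous to the leap of a function (Abbe et al. 2023).

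## 6 Conclusion

Random product weights preserve all solutions and almost surely enforce local composition. As a result, greedy search with single-feature tests can list every solution of every distribution exactly once, with no equivalence oracle. For discrete data, a single feature reveals an interaction of order $r$ with relative strength of order at least $\varepsilon^{r-1}$, whatever the underlying distribution.

The results have limits. The search tree can still be exponential, the finite-sample constants are not optimized, and we report no experiments. In Theorem 4 the saving in tests is paid for in samples, a trade-off that Proposition 2 shows to be unavoidable for weighted counts. It remains open whether the dependence on $\lambda$ in Theorem 5(b) can be removed.
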